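\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\fX{\mathfrak{X}}
\def\fZ{\mathfrak{Z}}
\def\calP{\mathcal{P}}
\def\calW{\mathcal{W}}
\def\wh{\widehat}
\def\mP{\mathbb{P}}
\def\var{\operatorname{var}}
\def\op{\mathrm{op}}
\def\indep{\perp\!\!\!\perp}

\begin{document}

\title{How Many Follow-ups Remove Ill-Posedness?\\ A Sharp Threshold for Efficient Mediation Analysis with Nonignorable Missing Confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shadow variables can identify mediation effects when confounders are missing not at random. Inference then rests on an ill-posed integral equation, through a completeness condition and a representer condition. We ask how many nonrespondents must be followed up, and their confounders recorded, before both conditions can be dropped at no cost in precision. We answer this for $d$ continuous confounders that are missing together, with finitely supported treatment, mediator, outcome and other covariates. We assume positivity, a nondegenerate full-data variance, and H\"older smoothness of order $s$ in the confounders, with matching smoothness in any continuous shadow variable. In a sample of size $n$ the critical number is $m^*=n^{1/2+d/(8s)}$, a vanishing fraction of the sample when $s>d/4$. With $m\gg m^*$ random follow-ups, we construct an estimator that is asymptotically normal and efficient uniformly over the model, whatever the degree of ill-posedness and whether or not the shadow variable identifies the effect. It attains the root-$n$ efficiency bound of the shadow variable whenever that bound is finite. Conversely, suppose that missingness may depend on the mediator or the outcome. If $m\ll m^*$, no uniformly valid confidence interval has root-$n$ length at any interior law that meets a generic curvature condition, even if the follow-ups are chosen adaptively. Uniform efficiency also fails at $m\asymp m^*$. If missingness depends on neither the mediator nor the outcome, $n^\gamma$ follow-ups suffice for any $\gamma\in(d/(2s),1)$.
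\end{abstract}
{\bf Key Words:} Direct and indirect effects; Double sampling; Ill-posed inverse problem; Missing not at random; Semiparametric efficiency bound; Uniform inference.

\section{Introduction}

Causal mediation analysis splits the effect of a treatment into a part that passes through a mediator and a part that does not. Both parts are identified by adjusting for confounders (Imai, Keele and Yamamoto, 2010). Some of the most important confounders are those that people decline to report. In the study of job satisfaction, well-being and depression analyzed by Shan, Li and Ai (2024), income is missing for 44\% of the sample, and the chance of reporting it plausibly depends on income itself.

There are two established remedies. The first uses a \emph{shadow variable}, which is associated with the missing confounder but has no further bearing on response. It can deliver precision of order $n^{-1/2}$, but only under conditions on an unknown ill-posed operator. The second returns to $m$ of the nonrespondents and obtains the missing value, for example by record linkage. It involves no inverse problem, but follow-up is expensive and the precision is only of order $m^{-1/2}$.

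This paper studies the two remedies together. We ask how large $m$ must be to obtain the precision of the first without its conditions on the operator. For smooth models the answer is a little more than $\sqrt n$, and we determine it exactly.

\subsection{Prior work}

Identification by shadow variables goes back to d'Haultf{\oe}uille (2010). It was developed for missing outcomes by Miao et al.\ (2024) and for missing confounders by Yang, Wang and Ding (2019). The closest work to ours is Shan, Li and Ai (2024). They give a framework for mediation effects in which shadow variables may be auxiliary variables or variables already in the analysis. They prove asymptotic normality and local efficiency of a sieve estimator, and they quantify the efficiency lost to missingness. Their results use a completeness condition, a representer condition, and further regularity conditions. We adopt their framework.

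Completeness cannot be tested (Canay, Santos and Shaikh, 2013). A representer is necessary for regular root-$n$ estimation (Severini and Tripathi, 2012). For \emph{linear} functionals it can replace completeness (Li, Miao and Tchetgen Tchetgen, 2023; Bennett et al., 2023). Uniform inference is delicate even for linear functionals; see Smucler, Robins and Rotnitzky (2025), and B\"ucker (2026) on weak shadow variables. A causal effect with a missing confounder is in general a nonlinear functional of the solution. For a quadratic functional in instrumental variable regression, Breunig and Chen (2021) show that the attainable rate depends on the degree of ill-posedness.

Following up nonrespondents dates from Hansen and Hurwitz (1946). Its modern theory is that of two-phase sampling (Robins, Rotnitzky and Zhao, 1994; Frangakis and Rubin, 2001; Levis et al., 2022). Vanishing sampling fractions are treated by Zhang, Chakrabortty and Bradic (2023) and Kallus and Mao (2025), where the number of fully observed units governs the rate. We know of no earlier result on the number of follow-ups needed to remove ill-posedness.

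Several of our tools are classical. Second-order corrections for integral functionals, the exponent $4s/(4s+d)$, and the hypercube mixtures that prove its optimality come from Bickel and Ritov (1988), Birg\'e and Massart (1995), Laurent (1996) and Robins et al.\ (2008, 2009). Estimating the two factors of a product on separate subsamples is as in Newey and Robins (2018). Bounding the length of a confidence interval at a single law follows Low (1997).

\subsection{Our contributions}

We consider $d$ continuous confounders that are missing together. The treatment, mediator, outcome and remaining covariates are finitely supported. We assume positivity, a nondegenerate full-data variance, and H\"older smoothness of order $s$ (Assumption~\ref{as:smooth}). We assume neither completeness nor a representer. Put
\[
m^*=n^{1/2+d/(8s)} .
\]

First, we derive the efficiency bound when a fraction $\rho$ of the nonrespondents is followed up at random. The efficiency loss is the value of a Tikhonov problem whose regularization parameter is $\rho$. It is always finite, and as $\rho\downarrow0$ it increases to the loss of the shadow-variable analysis without follow-up.

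Second, for $s>d/4$ and $m/m^*\to\infty$, we construct an estimator that attains this bound uniformly over the model. Its Wald interval is uniformly valid. The interval has root-$n$ length when a representer exists. Otherwise it widens by the amount that a local minimax bound requires. The analyst need not know which case holds.

Third, we show that $m^*$ is sharp when missingness may depend on the mediator or the outcome. At \emph{every} interior law that meets a generic curvature condition, a uniformly valid interval has length of order at least $(m+\sqrt n)^{-4s/(4s+d)}$. This holds for every sequential rule for choosing whom to follow up. In particular, without follow-up no finite smoothness gives uniformly valid root-$n$ intervals at such a law. At infinitely smooth laws with a continuous auxiliary shadow variable, the bound persists even if completeness and the existence of a representer are taken for granted.

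The reason for the threshold is that a representer controls only the linear term in an expansion of the effect. The quadratic term involves features of the nonrespondents that the shadow variable barely sees. From $m$ follow-ups this term can be estimated at the rate $m^{-4s/(4s+d)}$, and equating that rate with $n^{-1/2}$ gives $m^*$. When missingness depends on neither the mediator nor the outcome, the troublesome quadratic term vanishes. Fewer than $\sqrt n$ follow-ups then suffice if $s>d$.

\subsection{Organization}

Section~\ref{sec:model} describes the model and its efficiency bound. Section~\ref{sec:est} constructs the estimator. Section~\ref{sec:theory} gives the large-sample theory and the threshold, and Section~\ref{sec:disc} concludes. All proofs are in the supplementary material that follows.

We write $\|\cdot\|$ for the $L_2$ norm with respect to Lebesgue and counting measures, and $\|\cdot\|_\infty$ for the supremum norm. The H\"older norm $\|\cdot\|_{C^s}$ controls the derivatives of order less than $s$ and the H\"older constant, with exponent $s+1-\lceil s\rceil$, of those of order $\lceil s\rceil-1$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the model and the target. The symbols $O_p$ and $o_p$ are uniform over the model. The standard normal distribution function is $\Phi$.

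\section{Mediation functionals and follow-up design}\label{sec:model}

\subsection{Basic framework of mediation analysis}

Let $T$ be a binary treatment, $M$ a mediator, $Y$ an outcome and $C$ a vector of fully observed covariates. The vector $W=(T,M,Y,C)$ takes values in a finite product set $\calW$, and $M$ and $Y$ each have at least two levels. The confounders subject to missingness are $X\in[0,1]^d$. Let $f(x)=\{f_w(x)\}_{w\in\calW}$ be the joint density of $(X,W)$.

Under sequential ignorability given $(X,C)$, the mediation formula of Imai, Keele and Yamamoto (2010) reads $E\{Y(t,M(t'))\}=\int F_{tt'}\{f(x)\}\,dx$, where
\begin{equation}\label{eq:F}
F_{tt'}(b)=\sum_c b_{+++c}\sum_j\frac{\sum_y y\,b_{tjyc}}{b_{tj+c}}\,\frac{b_{t'j+c}}{b_{t'++c}},\qquad b\in(0,\infty)^{\calW}.
\end{equation}
Here $j$ runs over the levels of $M$, and a plus sign denotes summation over an index. The mediation functional corresponds to $F_{10}$. The natural indirect effect (NIE), natural direct effect (NDE) and average treatment effect (ATE) correspond to $F_{11}-F_{10}$, $F_{10}-F_{00}$ and $F_{11}-F_{00}$.

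We treat these four targets together by considering
\[
\theta=\theta(P)=\int F\{f(x)\}\,dx
\]
for any infinitely differentiable $F$ on $(0,\infty)^\calW$ that is homogeneous of degree one. Put $\kappa(x,w)=\partial_wF\{f(x)\}$. Euler's identity gives $E\kappa=\theta$, and $\kappa-\theta$ is the efficient influence function for full data. For $F_{10}$ it is the function found by Tchetgen Tchetgen and Shpitser (2012).

\subsection{Shadow variables and follow-up}

Let $R=1$ if $X$ is reported and $R=0$ otherwise. Let $Z\in[0,1]^{d_Z}$ be a fully observed auxiliary variable, where $d_Z=0$ is allowed. Let $V=v(W)$ be the subvector of $W$ that may affect response. Following Shan, Li and Ai (2024), write $\fX=(X,V)$ and $\fZ=(W,Z)$.

\begin{assum}[Shadow variables]\label{as:shadow}
$R\indep\fZ\mid\fX$.
\end{assum}

\begin{example}[Auxiliary shadow variable]\label{ex:aux}
If $V=W$, response may depend on every variable in the analysis, and $Z$ is the shadow variable.
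\end{example}

\begin{example}[Mediator and outcome as shadow variables]\label{ex:mo}
If $V=(T,C)$, then $M$ and $Y$ are shadow variables, together with $Z$ if it is present.
\end{example}

Write $\pi=P(R=1\mid\fX)$ and $Kh=E(h\mid\fX)$. A law is \emph{complete} if $E\{h(\fX)\mid\fZ\}=0$ implies $h=0$ for square-integrable $h$. A \emph{representer} is a square-integrable $\nu(\fZ)$ with $K\nu=K\kappa$. These are the two conditions that we wish to drop.

\begin{assum}[Random follow-up]\label{as:follow}
Each nonrespondent is selected independently with a known probability $\rho\in(0,1/2]$, and $X$ is recorded for those selected.
\end{assum}

Let $S=1$ if $X$ is seen at either stage and $S=0$ otherwise. We observe $n$ independent copies of $O=(R,S,SX,\fZ)$. We allow $\rho$ to depend on $n$ and put $m=n\rho$. Under the next assumption, $m$ is the expected number of follow-ups up to a constant factor.

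Let $p(x,w,z)$ be the density of $(X,W,Z)$. Fix $s>0$, put $s_Z=sd_Z/d$, and define
\[
\|h\|_{(s)}=\sup_{w,z}\|h(\cdot,w,z)\|_{C^s}+\sup_{x,w}\|h(x,w,\cdot)\|_{C^{s_Z}},
\]
omitting the second term if $d_Z=0$.

\begin{assum}[Positivity and smoothness]\label{as:smooth}
For fixed constants $c_0,L>0$,
\[
p\ge c_0,\qquad c_0\le\pi\le1-c_0,\qquad \|p\|_{(s)}\le L,\qquad\|\pi\|_{(s)}\le L,\qquad\var(\kappa)\ge c_0 .
\]
\end{assum}

The model $\calP$ consists of all laws $P$ of $(R,X,\fZ)$ that satisfy Assumptions~\ref{as:shadow} and~\ref{as:smooth}. A law is \emph{interior} if all these inequalities are strict. No lower bound is placed on the strength of the shadow variables, which may even be independent of $X$. The condition on $\var(\kappa)$ excludes degenerate cases, such as the NIE when the mediator is unrelated to both treatment and outcome.

For a vector $u$ indexed by the values of $V$, write $(b\circ u)_w=b_wu_{v(w)}$. Changing the response mechanism while keeping the complete cases fixed replaces $f(x)$ by $f(x)\circ u(x)$. We call $F$ \emph{flat} if $u\mapsto F(b\circ u)$ is linear for every $b$. We call $P$ \emph{curved} if, for some $x$, the map $u\mapsto F\{f(x)\circ u\}$ has a nonzero Hessian at $u=(1,\ldots,1)$.

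\begin{prop}\label{pr:curv}
Consider the mediation functional, NIE, NDE or ATE. If $V$ is a subvector of $(T,C)$, then $F$ is flat. If $V$ contains $M$ or $Y$, there is a nonzero polynomial $G$ such that $P$ is curved whenever $G\{f(x)\}\ne0$ for some $x$.
\end{prop}

Thus Example~\ref{ex:mo} is flat, and generic laws in Example~\ref{ex:aux} are curved.

\subsection{The efficiency bound}

Let $\rho_R=R+(1-R)\rho$ and $\pi_\rho=\pi+(1-\pi)\rho$. These are the probabilities that $S=1$ given $R$ and given $\fX$. For a square-integrable $\nu(\fZ)$, put
\[
e=\kappa-\nu,\qquad \bar e=Ke,\qquad \tilde e=e-\bar e,\qquad
\phi_{P,\nu}(O)=\nu+S\Big(\frac{\bar e}{\rho_R}+\frac{\tilde e}{\pi_\rho}\Big).
\]
Only $\bar e$, the amount by which $\nu$ fails to be a representer, ever receives the large weight $1/\rho$.

\begin{theorem}\label{th:bound}
Let $P\in\calP$ and suppose Assumption~\ref{as:follow} holds.
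\begin{enumerate}[(i)]
\item For every $\nu$, the function $\phi_{P,\nu}$ has mean $\theta$ and variance
\begin{equation}\label{eq:Q}
Q_P(\nu)=\var(\kappa)+(1-\rho)E\Big[(1-\pi)\Big(\frac{\tilde e^2}{\pi_\rho}+\frac{\bar e^2}{\rho}\Big)\Big].
\end{equation}
This has a unique minimizer $\nu_P$, which solves
\begin{equation}\label{eq:foc}
E\Big[(1-\pi)\Big(\frac{\tilde e}{\pi_\rho}+\frac{\bar e}{\rho}\Big)\,\Big|\,\fZ\Big]=0 .
\end{equation}
If $P$ is interior, then $\psi=\phi_{P,\nu_P}-\theta$ is the efficient influence function, and $\sigma_P^2(\rho)=Q_P(\nu_P)$ is the efficiency bound. We use the notation $\psi$ and $\sigma^2_P(\rho)$ for all $P\in\calP$.
\item Regard $K$ as an operator from $L_2(\fZ)$ to $L_2(\fX)$, with inner products taken under $P$. Then
$\sigma_P^2(\rho)\asymp1+\langle K\kappa,(KK^*+\rho)^{-1}K\kappa\rangle$.
\item As $\rho\downarrow0$, $\sigma_P^2(\rho)$ increases to
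\[
\sigma_P^2(0)=\var(\kappa)+\inf\Big\{E\Big[\frac{1-\pi}{\pi}(\kappa-\nu)^2\Big]:K\nu=K\kappa\Big\},
\]
which is finite if and only if a representer exists. If $P$ is complete, then $\rho\,\sigma_P^2(\rho)\to0$.
\end{enumerate}
\end{theorem}

When the representer is unique, $\sigma_P^2(0)$ is the bound of Shan, Li and Ai (2024) for one missingness pattern. For $\rho>0$, equation \eqref{eq:foc} is a Fredholm equation of the \emph{second} kind.

The standard error $\sigma_P(\rho)/\sqrt n$ is always $O(m^{-1/2})$. It is $o(m^{-1/2})$ under completeness if $\rho\to0$, and it is $O(n^{-1/2})$ when a representer exists. Between these cases, if $K\kappa$ lies in the range of $(KK^*)^{\beta/2}$ for some $\beta\in(0,1)$, part (ii) gives the order $O(n^{-\beta/2}m^{-(1-\beta)/2})$.

Theorem~\ref{th:bound} is a calculation at fixed $\rho$. The harder question is how fast $\rho$ may vanish while the bound remains attainable.

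\section{Nonparametric estimation}\label{sec:est}

Let $\Pi_k$ be the orthogonal projection onto functions that are polynomials of degree less than $s$ on each of about $k$ congruent subcubes of $[0,1]^d$. Write $\Pi_k(x,x')$ for its kernel. Define $\Pi'_k$ in the same way on $[0,1]^{d_Z}$, with $s_Z$ in place of $s$; it is the identity if $d_Z=0$. Put
\[
\epsilon_n=\Big(\frac{\log^2n}{m}\Big)^{s/(2s+d)},\qquad\delta_n=\Big(\frac{\log^2n}{n}\Big)^{s/(2s+d)} .
\]

We begin with a pilot law. Set aside $n_0=\lceil n/\log n\rceil$ observations, with empirical mean $\mP^{(0)}$. Let $f_w^{(r)}(x)$ be the subdensity of $(X,W)$ on $\{R=r\}$. Let $a_w(x,z)=p(x,w,z)\pi\{x,v(w)\}$, regarded as the kernel of an operator from $L_2([0,1]^{d_Z})$ to $L_2([0,1]^d)$. With $j\asymp\epsilon_n^{-d/s}$ and $l\asymp\delta_n^{-d/s}$, define
\begin{align*}
\check f^{(r)}_w(x)&=\mP^{(0)}\big[S\rho_R^{-1}I(R=r,W=w)\Pi_j(X,x)\big],\\
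\check a_w(x,z)&=\mP^{(0)}\big[R\,I(W=w)\Pi_l(X,x)\Pi_l'(Z,z)\big].
\end{align*}
Let $\wh P$ be the first member of a fixed uniformly dense sequence in $\calP$ that comes within $1$ of the infimum over $\calP$ of
\begin{equation}\label{eq:pilot}
\max_{r,w}\|f^{(r)}_w-\check f^{(r)}_w\|_\infty/\epsilon_n+\max_w\|a_w-\check a_w\|_{\op}/\delta_n .
\end{equation}
A hat denotes a quantity computed under $\wh P$. In particular, $\wh\nu=\nu_{\wh P}$ solves \eqref{eq:foc} under $\wh P$, and
\[
\wh\sigma=\sigma_{\wh P}(\rho),\qquad\wh\phi=\phi_{\wh P,\wh\nu},\qquad\wh e=\wh\kappa-\wh\nu .
\]
The one-step estimator $\wh\theta_1$ is the mean of $\wh\phi$ over the remaining $n-n_0$ observations.

Next we remove the second-order bias of $\wh\theta_1$. Split the remaining observations into two halves, with means $\mP^{(1)}$ and $\mP^{(2)}$. With $k\asymp m^{2d/(4s+d)}$, put
\begin{align*}
\wh D_w^{(i)}(x)&=\mP^{(i)}\big[S\rho_R^{-1}I(W=w)\Pi_k(X,x)\big]-\Pi_k\wh f_w(x),\qquad i=1,2,\\
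\wh D_{1,v}(x)&=\mP^{(1)}\big[S(\wh\pi_\rho^{-1}-\rho_R^{-1})I(V=v)\Pi_k(X,x)\big],\\
\wh D_{2,v}(x)&=\mP^{(2)}\big[R(\wh e-\wh K\wh e)I(V=v)\Pi_k(X,x)\big].
\end{align*}
Let $g_v(x)$ be the density of $\fX$. Our estimator is $\wh\theta=\wh\theta_1+\wh B_1-\wh B_2$, where
\[
\wh B_1=\frac12\int\wh D^{(1)\top}\nabla^2F(\wh f)\,\wh D^{(2)}\,dx,\qquad
\wh B_2=\sum_v\int\frac{\wh D_{1,v}\wh D_{2,v}}{\wh g_v\,\wh\pi(\cdot,v)}\,dx .
\]
The term $\wh B_1$ corrects for the curvature of $F$. The term $\wh B_2$ corrects for the interaction between errors in the response probability and errors in $K$.

\begin{remark}
The construction uses $s$, $L$ and $c_0$, but no information about the operator. The regularization parameter is the known number $\rho$. The pilot can be replaced by any $\calP$-valued estimator that satisfies Proposition~\ref{pr:pilot} below.
\end{remark}

\section{Asymptotic theory and efficient inference}\label{sec:theory}

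\subsection{Convergence rates of the pilot}

Let $\xi_w(x)=P\{W=w\mid X=x,V=v(w)\}$, so that $f=\xi\circ g$. The response probability is learned at the slow rate that the follow-ups permit. The conditional law of $\fZ$ given $\fX$ is learned at the fast rate that the respondents permit. Neither rate involves the ill-posedness.

\begin{prop}\label{pr:pilot}
Suppose Assumptions~\ref{as:shadow}--\ref{as:smooth} hold and $m\ge n^\gamma$ for some $\gamma>0$. Then
\begin{gather*}
\|\wh f-f\|_\infty+\|\wh\pi-\pi\|_\infty=O_p(\epsilon_n),\qquad\|\wh p-p\|_\infty=o_p(1),\\
\|\wh\xi-\xi\|+\sup_\nu\frac{\|(K-\wh K)(\wh\kappa-\nu)\|}{1+\|\nu\|}=O_p(\delta_n).
\end{gather*}
\end{prop}

\subsection{Asymptotic normality}

\begin{theorem}\label{th:normal}
Suppose Assumptions~\ref{as:shadow}--\ref{as:smooth} hold and $s>d/4$.
\begin{enumerate}[(i)]
\item If $m/m^*\to\infty$, then $\wh\sigma/\sigma_P(\rho)=1+o_p(1)$ and
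\[
\frac{\sqrt n(\wh\theta-\theta)}{\sigma_P(\rho)}=\frac1{\sqrt n}\sum_{i=1}^n\frac{\psi(O_i)}{\sigma_P(\rho)}+o_p(1).
\]
Moreover,
\[
\sup_{P\in\calP}\sup_t\big|P\{\sqrt n(\wh\theta-\theta)/\wh\sigma\le t\}-\Phi(t)\big|\to0 .
\]
\item If only $\liminf m/m^*>0$, then $\wh\sigma/\sigma_P(\rho)=1+o_p(1)$ and $\sqrt n(\wh\theta-\theta)/\wh\sigma=O_p(1)$.
\item If $F$ is flat and $m\ge n^\gamma$ for some $\gamma>d/(2s)$, then the conclusions of (i) hold for $\wh\theta_1$.
\end{enumerate}
\end{theorem}

In case (i), the interval $\wh\theta\pm\Phi^{-1}(1-\alpha/2)\,\wh\sigma/\sqrt n$ has asymptotic coverage $1-\alpha$ uniformly over $\calP$. This includes laws at which the shadow variables alone do not identify $\theta$. If $\rho\to0$ and $P$ has a representer, then $\sqrt n(\wh\theta-\theta)\to N\{0,\sigma_P^2(0)\}$ in distribution. The follow-ups then contribute nothing to the first-order variance. Their role is to make the root-$n$ interval uniformly valid.

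\subsection{Efficiency}

A bound computed at fixed $\rho$ need not remain a lower bound when $\rho\to0$, because the least favorable direction may leave the H\"older ball. The next result shows that it remains one, including at laws without a representer.

\begin{theorem}\label{th:lam}
Suppose Assumption~\ref{as:follow} holds and $m/\sqrt n\to\infty$. Let $P\in\calP$ be interior, and let $\mathcal N$ be any $\|\cdot\|_{(s)}$-neighborhood of $P$ in $\calP$. Then, for every estimator $\tilde\theta$ and every $t>0$,
\[
\limsup_{n\to\infty}\ \inf_{P'\in\mathcal N}P'\big\{\sqrt n\,|\tilde\theta-\theta(P')|\le t\,\sigma_{P'}(\rho)\big\}\le2\Phi(t)-1 .
\]
\end{theorem}

Under the conditions of Theorem~\ref{th:normal}(i), the estimator $\wh\theta$ attains equality.

\subsection{The number of follow-ups required}

We now drop Assumption~\ref{as:follow}. A \emph{follow-up rule with budget $m$} sees the first-phase data $(R_i,R_iX_i,\fZ_i)_{i\le n}$ and then selects nonrespondents one at a time. It may use everything seen so far, and it may randomize. It makes at most $m$ selections with probability tending to one, uniformly over $\calP$. By Chebyshev's inequality, the design in Assumption~\ref{as:follow} has budget $m+\sqrt n$.

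\begin{theorem}\label{th:lower}
Let $s>0$, and let $P\in\calP$ be interior and curved. Consider any follow-up rule with budget $m=m_n\ge0$.
\begin{enumerate}[(i)]
\item Let $I_n$ be intervals with $\liminf_n\inf_{P'\in\calP}P'\{\theta(P')\in I_n\}\ge1-\alpha$, where $\alpha<1/2$. For every $\beta>0$ there is $c>0$ such that
\[
\liminf_{n\to\infty}P\big\{\operatorname{length}(I_n)\ge c\,(m+\sqrt n)^{-4s/(4s+d)}\big\}\ge1-2\alpha-\beta .
\]
\item Suppose $\liminf m/m^*<\infty$. Then there is no estimator $\tilde\theta$ with scales $\tau_n(P')>0$ such that $\tau_n(P)$ is bounded and $\sqrt n\{\tilde\theta-\theta(P')\}/\tau_n(P')$ converges in distribution to $N(0,1)$ uniformly over $P'\in\calP$.
\item Suppose that $d_Z\ge1$ and that $p$ is infinitely differentiable. Then (i) and (ii) remain true if uniformity is required only over $P$ and the laws in $\calP$ that are complete and have a representer.
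\end{enumerate}
\end{theorem}

Call an estimator \emph{uniformly efficient} if $\sqrt n\{\tilde\theta-\theta(P)\}/\sigma_P(\rho)$ converges in distribution to $N(0,1)$ uniformly over $\calP$.

\begin{coro}[The threshold]\label{co:main}
Suppose that $\calP$ contains an interior curved law $P$ with a representer.
\begin{enumerate}[(i)]
\item Under Assumption~\ref{as:follow}, a uniformly efficient estimator exists if and only if
\[
m\big/n^{1/2+d/(8s)}\to\infty .
\]
\item Let $s>d/4$, $\alpha<1/2$ and $\sqrt n\le m\le m^*$. Among all rules with budget $m$ and all intervals with uniform asymptotic coverage $1-\alpha$, the smallest order in probability of the length at $P$ is $m^{-4s/(4s+d)}$.
\end{enumerate}
\end{coro}

For each of our four targets, such a law exists whenever $V$ contains $M$ or $Y$ and $c_0$ and $1/L$ are small enough. Take $X$ uniform and independent of $W$, a generic law for $W$, any smooth positive conditional density for $Z$, and a constant $\pi$. Then $\kappa$ depends on $W$ alone and is its own representer, so $\sigma_P^2(0)=\var(\kappa)$. The threshold therefore applies even at laws where the data are missing completely at random and no efficiency is lost.

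\begin{remark}
Theorem~\ref{th:lower} does not conflict with Shan, Li and Ai (2024), whose limit theorem is stated at a fixed law under further regularity conditions. Nor does it exclude root-$n$ inference without follow-up when the size or smoothness of the representer is bounded in advance. It gives the cost of doing without such bounds.
\end{remark}

\begin{remark}
For twice differentiable densities and one missing confounder, such as income, $m^*=n^{9/16}$. As $s\to\infty$, the exponent decreases to $1/2$ in the curved case, while the sufficient exponent in the flat case decreases to $0$. The two types of shadow variable in Examples~\ref{ex:aux} and~\ref{ex:mo} thus have very different follow-up requirements.
\end{remark}

\section{Discussion}\label{sec:disc}

Within the model studied here, following up a vanishing fraction of nonrespondents removes the need for completeness, for a representer, and for any bound on ill-posedness. The resulting inference is uniformly valid and efficient. When missingness may depend on the mediator or the outcome, the number of follow-ups needed for this is exactly determined, and targeting them cannot lower the threshold.

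Several limitations remain. The exclusion restriction in Assumption~\ref{as:shadow} is maintained throughout, and every follow-up is assumed to succeed. Fully observed variables other than $Z$ are finitely supported. With several missingness patterns, the estimator remains valid if all incomplete cases are pooled, but our efficiency statements then refer to the pooled data. We do not adapt to unknown $s$, and we do not claim that the exponent $d/(2s)$ in the flat case is sharp. Finally, above the threshold a targeted design may have smaller variance than random follow-up, and we have not determined the best such design.

\appendix
\section*{Supplementary material}

The norms $\|\cdot\|$ and $L_2(P)$ are equivalent for functions of $(X,\fZ)$, uniformly over $\calP$. Bounds on $\|\cdot\|_{(s)}$ are preserved, up to constants, by products and by composition with smooth functions on compact sets. We also use the standard facts that $\Pi_k$ has rank $O(k)$ and that
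\begin{equation}\label{eq:proj}
\|\Pi_kh\|_\infty\lesssim\min(\|h\|_\infty,\sqrt k\,\|h\|),\qquad\|h-\Pi_kh\|_\infty\lesssim k^{-s/d}\|h\|_{C^s}.
\end{equation}

\section{Proof of Proposition~\ref{pr:curv}}

If $V$ is a subvector of $(T,C)$, replacing $b$ by $b\circ u$ leaves both ratios in \eqref{eq:F} unchanged and acts linearly on $b_{+++c}$. Hence $F$ is flat.

Suppose that $V$ contains $M$ or $Y$. Let $b^\lambda$ be $b$ with the cells at one level of that variable multiplied by $\lambda$. The second derivative of $F(b^\lambda)$ at $\lambda=1$ is a rational function of $b$; let $G$ be its numerator. If $G$ were zero, $F(b^\lambda)$ would be affine in $\lambda$ for every $b$. That property passes to the limit in which all mass lies on one level of $C$ and two levels each of $M$ and $Y$. It is also unaffected by an affine recoding of $Y$. It therefore suffices to refute it for binary $M$ and $Y$ and constant $C$.

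For the level $M=1$, give the cells $(T,M)=(1,1),(1,0),(0,1),(0,0)$ the masses $1,1,1,2$. Let the mean of $Y$ depend on $M$ when $T=1$ but not when $T=0$. The total mass is $2\lambda+3$, and the probabilities of $M=1$ in the two arms are $\lambda/(\lambda+1)$ and $\lambda/(\lambda+2)$. So $F_{11}$ has its only pole at $\lambda=-1$, $F_{10}$ has its only pole at $\lambda=-2$, and $F_{00}$ is affine.

For the level $Y=1$, give each cell with $Y=1$ mass $1$. Give the cells with $Y=0$ the masses $3,1,6,6$, in the same order. Then
\[
F_{11}=\frac{(4\lambda+16)\lambda}{\lambda+2},\qquad F_{00}=\frac{(4\lambda+16)\lambda}{\lambda+6},\qquad F_{10}=(2\lambda+8)\Big(\frac\lambda{\lambda+1}+\frac\lambda{\lambda+3}\Big).
\]
In both cases each of the four targets has a pole, so none is affine. \qed

\section{Proof of Theorem~\ref{th:bound} and two lemmas}

\emph{Mean and variance.} Write
\[
\phi_{P,\nu}=\kappa+(S/\rho_R-1)\bar e+(S/\pi_\rho-1)\tilde e .
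\]
Given $(X,\fZ)$, the two multipliers have mean zero and variances $(1-\pi)(1-\rho)/\rho$ and $(1-\pi)(1-\rho)/\pi_\rho$. Their covariance is a function of $\fX$. Since $K\tilde e=0$, this gives the mean $\theta$ and the variance \eqref{eq:Q}.

We have $E\tilde e^2+E\bar e^2=Ee^2$, the function $\kappa$ is bounded, and $\var(\kappa)\ge c_0$. Hence
\begin{equation}\label{eq:equiv}
Q_P(\nu)\asymp1+\|\nu\|^2+\|\bar e\|^2/\rho .
\end{equation}
So $Q_P$ is a coercive, strictly convex quadratic function and has a unique minimizer. Its derivative in the direction $\zeta(\fZ)$ is proportional to $E[(1-\pi)(\tilde e/\pi_\rho+\bar e/\rho)\zeta]$, which gives \eqref{eq:foc}.

\begin{lemma}\label{le:size}
For $\nu=\nu_P$ and $\sigma=\sigma_P(\rho)$,
\[
1+\|\nu\|+\|\bar e\|_{(s)}\lesssim\sigma,\quad\|\bar e\|\lesssim\sigma\sqrt\rho,\quad\|\nu\|_{(s)}\lesssim\sigma/\sqrt\rho,\quad\|\psi\|_\infty\lesssim\sigma\rho^{-(s+d)/(2s+d)}.
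\]
\end{lemma}

\begin{proof}
The $L_2$ bounds follow from \eqref{eq:equiv}. Since $K\nu=g_v^{-1}\sum_{w:v(w)=v}\int p\,\nu\,dz$, we have $\|K\nu\|_{(s)}\lesssim\|\nu\|$, which bounds $\|\bar e\|_{(s)}$. Equation \eqref{eq:foc} can be written as
\[
\nu(w,z)=\frac{\int p\,(1-\pi)\{\kappa/\pi_\rho+(1/\rho-1/\pi_\rho)\bar e\}\,dx}{\int p\,(1-\pi)/\pi_\rho\,dx}.
\]
Only $p$ depends on $z$ on the right, so $\|\nu\|_{(s)}\lesssim1+\|\bar e\|/\rho\lesssim\sigma/\sqrt\rho$.

By \eqref{eq:proj}, $\|\bar e\|_\infty\lesssim\sigma(\sqrt{j\rho}+j^{-s/d})$ for every $j$. Taking $j\asymp\rho^{-d/(2s+d)}$ gives $\|\bar e\|_\infty\lesssim\sigma\rho^{s/(2s+d)}$. Finally, $\|\psi\|_\infty\lesssim1+\|\nu\|_\infty+\|\bar e\|_\infty/\rho$.
\end{proof}

\emph{The efficient influence function.} Take $\nu=\nu_P$. Under Assumption~\ref{as:shadow}, every score for the law of $(R,X,\fZ)$ has the form $\ell'=\ell'_a(R,\fX)+\ell'_b(X,\fZ)$ with $K\ell'_b=0$. We have
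\[
E(\psi\mid R,X,\fZ)=\kappa-\theta+(\rho_R/\pi_\rho-1)\tilde e .
\]
The last term is orthogonal to $\ell'_a$ because $K\tilde e=0$. It is orthogonal to $\ell_b'$ because $E(\rho_R\mid X,\fZ)=\pi_\rho$. Therefore
\begin{equation}\label{eq:grad}
E\{\psi\,E(\ell'\mid O)\}=E(\psi\ell')=E(\kappa\ell'),
\end{equation}
and the right side is the derivative of $\theta$ along the path. So $\psi$ is a gradient.

To see that $\psi$ is also a score, put
\begin{equation}\label{eq:lfd}
\ell_a=K\nu-\theta+\bar e/\rho_R,\qquad\ell_b=\nu-K\nu+\tilde e/\pi_\rho,\qquad\ell=\ell_a+\ell_b .
\end{equation}
By \eqref{eq:foc}, $E(\ell\mid\fZ,R=0)=\nu-\theta$. Hence $E(\ell\mid O)=S\ell+(1-S)(\nu-\theta)=\psi$. In particular $E\ell=0$, and $E\ell_a=0$ because $K\ell_b=0$. Thus
\begin{equation}\label{eq:path}
dP_t=(1+t\ell_a)(1+t\ell_b)\,dP
\end{equation}
is a probability law satisfying Assumption~\ref{as:shadow} for small $t$. By Lemma~\ref{le:size}, it lies in $\calP$ for small $t$ if $P$ is interior. Its observed-data score is $\psi$, which proves (i).

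\emph{Parts (ii) and (iii).} Part (ii) follows from \eqref{eq:equiv} and the Hilbert space identity
\[
\min_\nu\big(\|\nu\|^2+\|y-K\nu\|^2/\rho\big)=\langle y,(KK^*+\rho)^{-1}y\rangle .
\]

For (iii), \eqref{eq:Q} is nonincreasing in $\rho$ for each $\nu$. Evaluating it at a representer gives $\sigma_P^2(\rho)\le\sigma_P^2(0)$. Conversely, suppose that $\sigma_P^2(\rho)$ stays bounded as $\rho\downarrow0$. By \eqref{eq:equiv}, the minimizers are bounded in $L_2$ and $\|\bar e\|\to0$. Any weak limit of the minimizers is therefore a representer. Weak lower semicontinuity gives $\sigma_P^2(0)\le\lim_{\rho\downarrow0}\sigma_P^2(\rho)$.

Finally, $\limsup_{\rho\downarrow0}\rho\,\sigma_P^2(\rho)\le E(K\kappa-K\nu)^2$ for each $\nu$. Completeness says that $K^*$ is injective, so $K$ has dense range and the right side can be made arbitrarily small. \qed

\begin{lemma}[Stability]\label{le:stab}
For $P,P'\in\calP$, let $\bar e$ and $\bar e'$ be computed from the same $\nu$ under the two laws. Put
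\[
\varepsilon=\|p-p'\|_\infty+\|\pi-\pi'\|_\infty,\qquad\delta=\sup_\nu\frac{\|\bar e-\bar e'\|}{1+\|\nu\|}.
\]
Along any sequence with $\varepsilon+\delta/\sqrt\rho\to0$,
\[
\sup_\nu\Big|\frac{Q_{P'}(\nu)}{Q_P(\nu)}-1\Big|\to0,\qquad
\sup_\nu\frac{E_P(\phi_{P',\nu}-\phi_{P,\nu})^2}{Q_P(\nu)}\to0,\qquad\frac{\sigma_{P'}(\rho)}{\sigma_P(\rho)}\to1 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:Q}, $Q_P(\nu)$ is a weighted squared $L_2$ norm of the triple $(\kappa-\theta,\tilde e,\bar e/\sqrt\rho)$. The weights under the two laws have ratio $1+O(\varepsilon)$. Also $\|\kappa-\kappa'\|_\infty+|\theta-\theta'|\lesssim\varepsilon$ and $\tilde e-\tilde e'=\kappa-\kappa'-(\bar e-\bar e')$. So the two triples differ in norm by $O\{(\varepsilon+\delta/\sqrt\rho)(1+\|\nu\|)\}$. With \eqref{eq:equiv} this proves the first claim, and the third follows on taking infima.

For the second claim,
\[
\phi_{P',\nu}-\phi_{P,\nu}=S(\bar e'-\bar e)/\rho_R+S(\tilde e'/\pi'_\rho-\tilde e/\pi_\rho).
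\]
Since $E(S/\rho_R^2\mid X,\fZ)\le1/\rho$, its $L_2(P)$ norm obeys the same bound.
\end{proof}

\section{Proof of Proposition~\ref{pr:pilot}}

The function $\check f_w^{(r)}$ has $O(j)$ local polynomial coefficients. Each is an average of $n_0$ variables whose size and variance are both $O(j/\rho)$. We have $j\log n/(n_0\rho)\asymp\epsilon_n^2$. Bernstein's inequality, a union bound and \eqref{eq:proj} therefore give $\|\check f_w^{(r)}-f_w^{(r)}\|_\infty=O_p(\epsilon_n)$.

For $\check a_w$ we use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Consider an average of $n_0$ independent centered matrices $A_i$ whose dimensions are polynomial in $n$. If $\|A_i\|_\op\le B$ and both $EA_iA_i^\top$ and $EA_i^\top A_i$ have norm at most $B'$, then the average has norm $O_p\{(B'\log n/n_0)^{1/2}+B\log n/n_0\}$.

In orthonormal bases for the ranges of $\Pi_l$ and $\Pi_l'$, the operator $\check a_w$ is an average of rank-one matrices. The vectors of basis functions have squared length $O(l)$ at every point, and the densities are bounded. So $B,B'\lesssim l$, and the stochastic error is $O_p(\delta_n)$. The bias is $O(l^{-s/d}+l^{-s_Z/d_Z})=O(\delta_n)$, where the second term is absent if $d_Z=0$.

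Thus \eqref{eq:pilot} is $O_p(1)$ at the true law, and hence at $\wh P$. By the triangle inequality,
\[
\|\wh f_w^{(r)}-f_w^{(r)}\|_\infty=O_p(\epsilon_n),\qquad\|\wh a_w-a_w\|_\op=O_p(\delta_n).
\]
The first bound gives the rates for $\wh f$ and $\wh\pi$. The kernels $a_w$ range over a set that is compact in the supremum norm. On such a set, closeness in operator norm implies uniform closeness. So $\|\wh a_w-a_w\|_\infty=o_p(1)$, and $\|\wh p-p\|_\infty=o_p(1)$ because $p=a_w/\pi$.

By Assumption~\ref{as:shadow}, with sums taken over $\{w':v(w')=v\}$ and $v=v(w)$,
\[
\xi_w=\frac{\int a_w\,dz}{\sum\int a_{w'}\,dz},\qquad
K(\wh\kappa-\nu)=\frac{\sum\big\{\wh\kappa(\cdot,w')\int a_{w'}\,dz-\int a_{w'}\,\nu(w',z)\,dz\big\}}{\sum\int a_{w'}\,dz}.
\]
Replacing $a$ by $\wh a$ changes the common denominator and the first numerator by $O_p(\delta_n)$ in $L_2$. It changes the second numerator by $O_p(\delta_n)(1+\|\nu\|)$. The denominator is bounded below, and $\|\wh K(\wh\kappa-\nu)\|_\infty\lesssim1+\|\nu\|$. The last claim follows. \qed

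\section{Proof of Theorem~\ref{th:normal}}

We argue along an arbitrary sequence of laws in $\calP$ and write $\sigma=\sigma_P(\rho)$. Expectations of hatted functions are conditional on the pilot sample. Put $r_m=m^{-4s/(4s+d)}$, so that
\[
\sqrt n\,r_m=(m^*/m)^{4s/(4s+d)} .
\]
We have $(4s+d)^2>8s(2s+d)$. Since $s>d/4$, we also have $3s/(2s+d)>4s/(4s+d)$. As $m$ is at least a positive power of $n$, it follows that
\begin{equation}\label{eq:rates}
\epsilon_n/\sqrt m=o(r_m),\qquad\epsilon_n^3=o(r_m),\qquad k^{-2s/d}\asymp\sqrt k/m\asymp r_m .
\end{equation}
Steps 1--3 prove parts (i) and (ii), under which $\sqrt n\,r_m=O(1)$. Step 4 proves part (iii).

\emph{Step 1: the linear term.} Apply Lemma~\ref{le:stab} with $P'=\wh P$. We have
\[
\bar e-\bar e'=K(\kappa-\wh\kappa)+(K-\wh K)(\wh\kappa-\nu),
\]
so Proposition~\ref{pr:pilot} gives $\varepsilon=o_p(1)$ and $\delta=O_p(\epsilon_n)$. By \eqref{eq:rates}, $\epsilon_n/\sqrt\rho=o(\sqrt n\,r_m)=o(1)$. Therefore
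\[
\wh\sigma/\sigma=1+o_p(1),\qquad Q_P(\wh\nu)=\sigma^2\{1+o_p(1)\},\qquad E(\wh\phi-\phi_{P,\wh\nu})^2=o_p(\sigma^2).
\]
The map $\nu\mapsto\phi_{P,\nu}$ is affine with constant mean, and $\nu_P$ minimizes its variance. Hence
\[
E(\phi_{P,\wh\nu}-\phi_{P,\nu_P})^2=Q_P(\wh\nu)-\sigma^2=o_p(\sigma^2).
\]
Chebyshev's inequality and $n_0/n\to0$ now give
\begin{equation}\label{eq:lin}
\wh\theta_1-E\wh\phi=\frac1n\sum_{i=1}^n\psi(O_i)+o_p(\sigma/\sqrt n).
\end{equation}
By Lemma~\ref{le:size}, $\|\psi\|_\infty=o(\sigma\sqrt n)$ whenever $m/n^{d/(2s+2d)}\to\infty$. This holds in all three parts of the theorem. Lindeberg's theorem then gives $n^{-1/2}\sum_i\psi(O_i)/\sigma\to N(0,1)$.

\emph{Step 2: the bias.} Since $E(S/\rho_R\mid X,\fZ)=1$ and $E(S\mid X,\fZ)=\pi_\rho$,
\begin{equation}\label{eq:bias}
E\wh\phi=E\wh\kappa+B_2,\qquad B_2=E\big[(\pi_\rho/\wh\pi_\rho-1)(K-\wh K)\wh e\,\big]=\sum_v\int\frac{D_{1,v}D_{2,v}}{g_v\,\pi(\cdot,v)}\,dx,
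\end{equation}
where $D_1=g(\pi_\rho/\wh\pi_\rho-1)$ and $D_2=g\pi(K-\wh K)\wh e$. Put $D=f-\wh f$. By Euler's identity and Taylor's theorem,
\[
E\wh\kappa=\int\nabla F(\wh f)^\top f\,dx=\theta-B_1+O_p(\epsilon_n^3),\qquad B_1=\frac12\int D^\top\nabla^2F(\wh f)D\,dx .
\]
Proposition~\ref{pr:pilot}, together with Lemma~\ref{le:size} applied at $\wh P$, gives
\[
\|D\|+\|D_1\|=O_p(\epsilon_n),\quad\|D_2\|=O_p(\delta_n\wh\sigma),\quad\|D\|_{C^s}+\|D_1\|_{C^s}\lesssim1,\quad\|D_2\|_{C^s}\lesssim\wh\sigma .
\]
Replacing $g\pi$ by $\wh g\wh\pi$ in the denominator of $B_2$ therefore changes it by $O_p(\epsilon_n^3\wh\sigma)$.

\emph{Step 3: the corrections.} We need a bound for products. Let $A$, $A'$ and $H$ be fixed functions with $\|H\|_{C^s}\lesssim1$. Let $\zeta$ and $\zeta'$ be independent centered random elements of the range of $\Pi_k$, with covariance operators of norm at most $\tau$ and $\tau'$. We claim that
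\begin{equation}\label{eq:bil}
\begin{split}
E\Big\{\int H(\Pi_kA+\zeta)(\Pi_kA'+\zeta')-\int HAA'\Big\}^2
\lesssim{}&\tau\|A'\|^2+\tau'\|A\|^2+k\tau\tau'\\
&+k^{-4s/d}\|A\|_{C^s}^2\|A'\|_{C^s}^2 .
\end{split}
\end{equation}
The random part is $\langle\zeta,H\Pi_kA'\rangle+\langle\zeta',H\Pi_kA\rangle+\langle\zeta,H\zeta'\rangle$. Since $E\|\zeta'\|^2\lesssim k\tau'$, it contributes the first three terms. With $\Pi^\perp=I-\Pi_k$, the deterministic part is the negative of
\[
\langle\Pi^\perp A,\Pi^\perp(HA')\rangle+\langle\Pi^\perp A',\Pi^\perp(HA)\rangle-\langle\Pi^\perp A,H\,\Pi^\perp A'\rangle ,
\]
and \eqref{eq:proj} gives the fourth term.

The estimators $\wh D^{(i)}$, $\wh D_1$ and $\wh D_2$ have conditional means $\Pi_kD$, $\Pi_kD_1$ and $\Pi_kD_2$. Apart from a nonrandom term, each is an average of a weight times $\Pi_k(X,\cdot)$. If the weight has second moment at most $b$ given $X$, then the covariance operator has norm $O(b/n)$.

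For $\wh D^{(i)}$ and $\wh D_1$ we have $b\lesssim1/\rho$, so the norm is $O(1/m)$. For $\wh D_2$, boundedness of $p$ gives $b\lesssim1+\|\wh\nu\|^2\lesssim\wh\sigma^2$, so the norm is $O(\wh\sigma^2/n)$. Apply \eqref{eq:bil} to each component, using $\delta_n\le\epsilon_n$, $m\le n$ and \eqref{eq:rates}. This yields
\[
|\wh B_1-B_1|+|\wh B_2-B_2|=\wh\sigma\,O_p\big(\epsilon_n/\sqrt m+\sqrt k/m+k^{-2s/d}+\epsilon_n^3\big)=O_p(\sigma r_m).
\]
Combining this with \eqref{eq:lin} and Step 2,
\[
\frac{\sqrt n(\wh\theta-\theta)}\sigma=\frac1{\sqrt n}\sum_{i=1}^n\frac{\psi(O_i)}\sigma+o_p(1)+O_p(\sqrt n\,r_m).
\]
Parts (i) and (ii) follow.

\emph{Step 4: the flat case.} If $F$ is flat, then $F(\xi\circ g)=\sum_vg_vF_v(\xi)$ for smooth functions $F_v$. Differentiating in $g_v$ gives $K\kappa=F_v(\xi)$, and likewise $\wh K\wh\kappa=F_v(\wh\xi)$. So $\|K\kappa-\wh K\wh\kappa\|=O_p(\delta_n)$.

Applying the last bound of Proposition~\ref{pr:pilot} at $\nu$ and at $0$ gives $\|(K-\wh K)\nu\|=O_p(\delta_n)(1+\|\nu\|)$. Thus Lemma~\ref{le:stab} applies with $\delta=O_p(\delta_n)$. We have $\delta_n/\sqrt\rho\to0$ because $\gamma>d/(2s+d)$. Hence all conclusions of Step 1 hold.

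Let $f^\dagger=\wh\xi\circ g$. Then $\nabla F(\wh f)^\top f^\dagger=\sum_vg_vF_v(\wh\xi)=F(f^\dagger)$, and so
\[
\nabla F(\wh f)^\top f-F(f)=\nabla F(\wh f)^\top(f-f^\dagger)-\{F(f)-F(f^\dagger)\}.
\]
The right side is $O\{|f-f^\dagger|\,(|f-\wh f|+|f^\dagger-\wh f|)\}$. Here $\|f-f^\dagger\|=O_p(\delta_n)$, and the second factor is $O_p(\epsilon_n)$ uniformly in $x$. Therefore $E\wh\kappa-\theta=O_p(\epsilon_n\delta_n)$. By \eqref{eq:bias}, $B_2=O_p(\epsilon_n\delta_n\sigma)$. Finally, $\gamma>d/(2s)$ gives $\epsilon_n\delta_n=o(n^{-1/2})$. Part (iii) now follows from \eqref{eq:lin}. \qed

\section{Proof of Theorem~\ref{th:lam}}

Write $\sigma=\sigma_P(\rho)$. Take the path \eqref{eq:lfd}--\eqref{eq:path} at $t=b/(\sigma\sqrt n)$ for a fixed real $b$. By Lemma~\ref{le:size},
\[
\|t\ell_a\|_{(s)}=O(\sqrt n/m),\quad\|t\ell_b\|_{(s)}=O(m^{-1/2}),\quad\|t\ell_a\|=O(m^{-1/2}),\quad\|\ell_b\|=O(\sigma),
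\]
where the bounds on $\ell_a$ hold for each value of $R$. So $P_t\in\mathcal N$ for large $n$, and $\|f_t-f\|=O(m^{-1/2})$.

We have $K_th=K\{(1+t\ell_b)h\}$. Hence Lemma~\ref{le:stab} applies with $\delta=O(m^{-1/2})=o(\sqrt\rho)$, and $\sigma_{P_t}(\rho)/\sigma\to1$.

The likelihood ratio of one observation is $1+\Lambda$, where $\Lambda=t\psi+t^2E(\ell_a\ell_b\mid O)$. This variable has mean zero and $\|\Lambda\|_\infty\to0$. Moreover,
\[
nE(\Lambda-t\psi)^2\lesssim nt^2\|t\ell_a\|_\infty^2\|\ell_b\|^2\to0 .
\]
So the log likelihood ratio of the sample is $b\,G_n-b^2/2+o_p(1)$, where $G_n=n^{-1/2}\sum_i\psi(O_i)/\sigma\to N(0,1)$.

By \eqref{eq:grad}, $E(\kappa\ell)=\sigma^2$. Taylor's theorem gives
\[
\theta(P_t)-\theta(P)=tE(\kappa\ell)+t^2E(\kappa\ell_a\ell_b)+O(1/m)=\{b+o(1)\}\,\sigma/\sqrt n .
\]
The experiments indexed by $b$ are thus locally asymptotically normal with unit information, and the rescaled target converges to $b$.

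In this situation, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) says that the limiting maximal risk over finite sets of values of $b$ is at least the risk of an $N(0,1)$ error, for every symmetric subconvex loss. Apply it to the loss that indicates an absolute error larger than a given constant. The theorem follows because $\sigma_{P_t}(\rho)/\sigma\to1$ and $\Phi$ is continuous. \qed

\section{Proof of Theorem~\ref{th:lower}}

In this section constants may depend on $P$, but not on $n$ or $\eta$. Put $m_+=m+\sqrt n$ and fix $\eta\in(0,1]$. We construct laws $P_\lambda\in\calP$, indexed by sign vectors $\lambda$, with two properties. After replacing $F$ by $-F$ if necessary,
\begin{equation}\label{eq:sep}
\theta(P_\lambda)-\theta(P)\ge\Delta_n:=c\,(\eta/m_+)^{4s/(4s+d)}\quad\text{for all $\lambda$ and all large $n$}.
\end{equation}
Moreover, let $\mathbb M$ be the law of all data collected under the rule when $\lambda$ is uniformly distributed, and let $\mathbb M_0$ be their law under $P$. Then
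\begin{equation}\label{eq:tv}
\mathrm{TV}(\mathbb M,\mathbb M_0)\le C\eta+o(1).
\end{equation}

\emph{Step 1: the alternatives.} Since $P$ is curved, there are a vector $u$ and a cube on which $(f\circ u)^\top\nabla^2F(f)(f\circ u)$ is bounded away from zero. We may take it to be positive. Divide this cube into $J\asymp h^{-d}$ subcubes of side $h$, where $h$ is the largest admissible value with $m_+h^{2s+d/2}\le\eta$.

Fix a finite-dimensional space of smooth functions with compact support in $(0,1)^d$. On the $j$th subcube, let $b_j$ be a rescaled member of this space with $\int b_j^2=h^d$. Choose it orthogonal to all of the following:
\begin{itemize}
\item the polynomials of degree less than $s$;
\item the functions $f_w$, $w\in\calW$;
\item the function $\nabla F(f)^\top(f\circ u)$.
\end{itemize}
This is possible if the dimension of the space exceeds the number of constraints. For $\lambda\in\{-1,1\}^J$, put
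\[
t_\lambda(x,v)=c_1h^su_v\sum_j\lambda_jb_j(x),\qquad p_\lambda=p\,(1+t_\lambda),\qquad\pi_\lambda=\frac\pi{1+t_\lambda}.
\]
Norms on a finite-dimensional space are equivalent, so $\|t_\lambda\|_{(s)}\lesssim c_1$. Orthogonality to the $f_w$ makes $p_\lambda$ a density. Hence $P_\lambda$ is an interior law of $\calP$ for a small fixed $c_1$.

The subdensity of the respondents is $p\pi$ under every $P_\lambda$. That of the nonrespondents is $p\,(1-\pi+t_\lambda)$. In the Taylor expansion of $\theta(P_\lambda)-\theta(P)$, the linear term vanishes by orthogonality. The quadratic term is at least a constant times $h^{2s}$, and the remainder is $O(h^{3s})$. This proves \eqref{eq:sep}.

\emph{Step 2: the first phase.} Under $P_\lambda$, the law of $(R,RX,\fZ)$ changes only in the subdensity of $\fZ$ on $\{R=0\}$. The change is
\[
c_1h^su_{v(w)}\sum_j\lambda_j\int p(x,w,z)\,b_j(x)\,dx .
\]
Each integral is $O(h^{s+d})$, because $p$ is H\"older in $x$ and $b_j$ annihilates polynomials of degree less than $s$. The chi-square divergence for one observation, averaged over $\lambda$, is therefore $O(h^{2s}Jh^{2s+2d})=O(h^{4s+d})$.

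Let $\mathbb A_\lambda$ and $\mathbb A_0$ be the laws of the whole first-phase sample under $P_\lambda$ and $P$. The Kullback--Leibler divergence is at most the chi-square divergence and is additive over observations. Pinsker's and Jensen's inequalities give
\begin{equation}\label{eq:phase1}
E_\lambda\,\mathrm{TV}(\mathbb A_\lambda,\mathbb A_0)\lesssim(nh^{4s+d})^{1/2}\le\eta .
\end{equation}

\emph{Step 3: simulating any follow-up rule.} Given the first-phase data, the missing values are independent. For a nonrespondent with $\fZ=(w,z)$, the density of $X$ is proportional to $p(x,w,z)(1-\pi+t_\lambda)$.

For each $w$, take an independent stream of draws from the density
\[
\mu_{\lambda,w}(x)=f_w(x)\,\big[1-\pi\{x,v(w)\}+t_\lambda\{x,v(w)\}\big]\big/P(R=0,W=w).
\]
The normalizing constant does not depend on $\lambda$, by the orthogonality of $b_j$ to $f_w$. When the rule selects a unit with $\fZ=(w,z)$, read unused draws from stream $w$. Accept a draw $x$ with probability $c_2\,p(x,w,z)/f_w(x)$, where $c_2$ is chosen so that this probability lies in $[c_3,1]$ for some $c_3>0$. The first accepted draw has exactly the required conditional law.

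This simulation does not depend on $\lambda$, and it works equally under $P$, with $t_\lambda=0$. The number of draws needed for $m$ selections is stochastically dominated by a sum of $m$ geometric variables with success probability $c_3$. By Chebyshev's inequality, $N=\lceil2m_+/c_3\rceil$ draws per stream suffice with probability tending to one.

Let $\mathbb S_\lambda$ and $\mathbb S_0$ be the laws of the streams truncated at length $N$. Up to $o(1)$ in total variation, the collected data are obtained from $\mathbb A_\lambda\otimes\mathbb S_\lambda$ by a Markov kernel that is free of $\lambda$. Therefore
\begin{equation}\label{eq:split}
\mathrm{TV}(\mathbb M,\mathbb M_0)\le E_\lambda\,\mathrm{TV}(\mathbb A_\lambda,\mathbb A_0)+\mathrm{TV}(E_\lambda\mathbb S_\lambda,\mathbb S_0)+o(1).
\end{equation}

\emph{Step 4: the streams.} Let $\mu_{0,w}$ be the stream density under $P$. The $b_j$ have disjoint supports, so
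\[
\int\frac{\mu_{\lambda,w}\,\mu_{\lambda',w}}{\mu_{0,w}}=1+\sum_j\lambda_j\lambda'_j\gamma_{wj},\qquad0\le\gamma_{wj}\lesssim h^{2s+d}.
\]
Put $\gamma_j=\sum_w\gamma_{wj}$, and let $\lambda$ and $\lambda'$ be independent and uniform. Then
\[
1+\chi^2(E_\lambda\mathbb S_\lambda,\mathbb S_0)\le E\exp\Big(N\sum_j\lambda_j\lambda_j'\gamma_j\Big)\le\exp\Big(\frac{N^2}2\sum_j\gamma_j^2\Big).
\]
The last exponent is $O(m_+^2h^{4s+d})=O(\eta^2)$. Hence $\mathrm{TV}(E_\lambda\mathbb S_\lambda,\mathbb S_0)\lesssim\eta$. With \eqref{eq:phase1} and \eqref{eq:split}, this proves \eqref{eq:tv}.

\emph{Step 5: parts (i) and (ii).} By coverage and \eqref{eq:sep}, the interval $I_n$ meets $[\theta(P)+\Delta_n,\infty)$ with $\mathbb M$-probability at least $1-\alpha-o(1)$. By \eqref{eq:tv}, it does so under $P$ with probability at least $1-\alpha-C\eta-o(1)$. Under $P$ it also contains $\theta(P)$ with probability at least $1-\alpha-o(1)$. Choosing $\eta$ with $C\eta\le\beta$ proves (i).

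For (ii), pass to a subsequence along which $m_+=O(m^*)$. Then $\sqrt n\,\Delta_n\gtrsim\eta^{4s/(4s+d)}$. Suppose that such an estimator exists, and consider the event $\mathcal E=\{\tilde\theta\le\theta(P)+\Delta_n\}$. Uniform normality and \eqref{eq:sep} give $\mathbb M(\mathcal E)\le1/2+o(1)$. Since $\tau_n(P)$ is bounded, $\mathbb M_0(\mathcal E)\ge\Phi(c'\eta^{4s/(4s+d)})-o(1)$ for some $c'>0$. By \eqref{eq:tv},
\[
\Phi\big(c'\eta^{4s/(4s+d)}\big)-\tfrac12\le C\eta\qquad\text{for all }\eta\in(0,1].
\]
This is false for small $\eta$, because $4s/(4s+d)<1$.

\emph{Step 6: part (iii).} Now each $p_\lambda$ is infinitely differentiable. Let $f_\lambda$ and $\kappa_\lambda$ be computed under $P_\lambda$. Take smooth bumps $\zeta_0(z),\zeta_1(z),\ldots$ obtained by translating and rescaling a single function. Choose them with disjoint supports of diameters $\varsigma_i$, with unit $L_2$ norm, and orthogonal to all polynomials of degree at most $s_Z$. Let $\varphi_0=f_\lambda\kappa_\lambda$, and let $\varphi_1,\varphi_2,\ldots$ enumerate the monomials in $x$. For positive numbers $\varepsilon_i$, put
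\[
p'_\lambda=p_\lambda+\sum_{i\ge0}\zeta_i(z)\Big\{\varepsilon_i\varphi_i-\int p_\lambda\zeta_i\,dz\Big\},
\]
and keep the response probability $\pi_\lambda$.

By Taylor's theorem, $\|\zeta_i\int p_\lambda\zeta_i\,dz\|_{(s)}$ is at most $\varsigma_i^{\lfloor s_Z\rfloor+1-s_Z}$ times a constant that does not depend on $i$. Choosing first the $\varsigma_i$ and then the $\varepsilon_i$ small enough, we obtain $\|p'_\lambda-p_\lambda\|_{(s)}\le n^{-2}$ and $P'_\lambda\in\calP$. By construction,
\[
\int p'_\lambda\,dz=f_\lambda,\qquad\int p'_\lambda\,\zeta_i\,dz=\varepsilon_i\varphi_i .
\]
Thus $\theta(P'_\lambda)=\theta(P_\lambda)$, and $\zeta_0/\varepsilon_0$ is a representer. If $E\{\omega(\fX)\mid\fZ\}=0$ under $P'_\lambda$, then each $\omega(\cdot,v)$ is orthogonal to all monomials, so $\omega=0$. Hence $P'_\lambda$ is complete.

The laws of $n$ copies of $(R,X,\fZ)$ under $P_\lambda$ and $P'_\lambda$ differ by $O(1/n)$ in total variation. So \eqref{eq:sep} and \eqref{eq:tv} hold for the $P'_\lambda$, and Step 5 applies unchanged. \qed

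\section{Proof of Corollary~\ref{co:main}}

For (i), suppose that $m/m^*\to\infty$. Since $m\le n$, this forces $s>d/4$, and Theorem~\ref{th:normal}(i) applies. Otherwise, apply Theorem~\ref{th:lower}(ii) with budget $m+\sqrt n$ and $\tau_n(P')=\sigma_{P'}(\rho)$. The scale at $P$ is bounded by $\sigma_P(0)<\infty$.

For (ii), the lower bound is Theorem~\ref{th:lower}(i). For the upper bound, use only the first $n'=\lfloor m^{8s/(4s+d)}\rfloor\le n$ units, and follow up their nonrespondents with probability $m/n'\to0$. The expected number of follow-ups is at most $(1-c_0)m$, so this rule has budget $m$. Theorem~\ref{th:normal}(ii) applies with sample size $n'$. For a large enough constant $t$, the interval $\wh\theta\pm t\wh\sigma/\sqrt{n'}$ therefore has uniform asymptotic coverage at least $1-\alpha$. At $P$ we have $\wh\sigma\le\sigma_P(0)\{1+o_p(1)\}$, so its length is $O_p(m^{-4s/(4s+d)})$. \qed

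\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2023). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.
\item Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 381--393.
\item Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a density. \emph{Ann. Statist.} 23, 11--29.
\item Breunig, C. and Chen, X. (2021). Simple adaptive estimation of quadratic functionals in nonparametric IV models. arXiv:2101.12282.
\item B\"ucker, M. (2026). The price of a weak shadow variable: inference under nonignorable missingness as relevance vanishes. arXiv:2610.14695.
\item Canay, I. A., Santos, A. and Shaikh, A. M. (2013). On the testability of identification in some nonparametric models with endogeneity. \emph{Econometrica} 81, 2535--2559.
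\item d'Haultf{\oe}uille, X. (2010). A new instrumental method for dealing with endogenous selection. \emph{J. Econometrics} 154, 1--15.
\item Frangakis, C. E. and Rubin, D. B. (2001). Addressing an idiosyncrasy in estimating survival curves using double sampling in the presence of self-selected right censoring. \emph{Biometrics} 57, 333--342.
\item Hansen, M. H. and Hurwitz, W. N. (1946). The problem of non-response in sample surveys. \emph{J. Amer. Statist. Assoc.} 41, 517--529.
\item Imai, K., Keele, L. and Yamamoto, T. (2010). Identification, inference and sensitivity analysis for causal mediation effects. \emph{Statist. Sci.} 25, 51--71.
\item Kallus, N. and Mao, X. (2025). On the role of surrogates in the efficient estimation of treatment effects with limited outcome data. \emph{J. R. Stat. Soc. B} 87, 480--509.
\item Laurent, B. (1996). Efficient estimation of integral functionals of a density. \emph{Ann. Statist.} 24, 659--681.
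\item Levis, A. W., Mukherjee, R., Wang, R. and Haneuse, S. (2022). Double sampling and semiparametric methods for informatively missing data. arXiv:2204.02432.
\item Li, W., Miao, W. and Tchetgen Tchetgen, E. J. (2023). Non-parametric inference about mean functionals of non-ignorable non-response data without identifying the joint distribution. \emph{J. R. Stat. Soc. B} 85, 913--935.
\item Low, M. G. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.} 25, 2547--2554.
\item Miao, W., Liu, L., Li, Y., Tchetgen Tchetgen, E. J. and Geng, Z. (2024). Identification and semiparametric efficiency theory of nonignorable missing data with a shadow variable. \emph{ACM/IMS J. Data Sci.} 1.
\item Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\item Robins, J. M., Li, L., Tchetgen Tchetgen, E. J. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.
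\item Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89, 846--866.
\item Robins, J. M., Tchetgen Tchetgen, E. J., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.
\item Severini, T. A. and Tripathi, G. (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. \emph{J. Econometrics} 170, 491--498.
\item Shan, J., Li, W. and Ai, C. (2024). Efficient nonparametric inference for mediation analysis with nonignorable missing confounders. arXiv:2402.05384.
\item Smucler, E., Robins, J. M. and Rotnitzky, A. (2025). On the asymptotic validity of confidence sets for linear functionals of solutions to integral equations. Preprint.
\item Tchetgen Tchetgen, E. J. and Shpitser, I. (2012). Semiparametric theory for causal mediation analysis: efficiency bounds, multiple robustness and sensitivity analysis. \emph{Ann. Statist.} 40, 1816--1845.
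\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Yang, S., Wang, L. and Ding, P. (2019). Causal inference with confounders missing not at random. \emph{Biometrika} 106, 875--888.
\item Zhang, Y., Chakrabortty, A. and Bradic, J. (2023). Double robust semi-supervised inference for the mean: selection bias under MAR labeling with decaying overlap. \emph{Inf. Inference} 12, 2066--2159.
\end{list}

\end{document}
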